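# On the Rigidity of Input-Independent Differential Controllability Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential balancing ranks the state directions of a nonlinear system by two energy functions of its variational system. These functions are either required to be independent of the input or evaluated along individual trajectories. We examine both options for smooth, time-invariant, control-affine systems having an equilibrium with a Hurwitz and controllable linearization. First, we prove that the differential controllability function is independent of the past input if and only if the state equation is linear in suitable local coordinates. Likewise, the differential Lyapunov equation with Killing conditions, on which exact differential balancing is built, has a positive definite solution on a domain containing the equilibrium only in this case. Neither completeness nor analyticity is assumed. Second, we construct smooth contracting systems with $2d$ states and $d$ inputs whose differential singular values decay exponentially along every trajectory, although every model with fewer than $d$ states has an error gain above a fixed positive constant.

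## I. Introduction

Balanced truncation of linear systems [1] owes its success to two facts. The controllability and observability energies are described by solutions of Lyapunov equations, and the reduction error is at most twice the sum of the discarded Hankel singular values [2]. Nonlinear balancing [3], incremental balancing [4], and differential balancing [5]–[8] all seek to retain these facts beyond the linear case.

Differential balancing assigns energies to the variational system. The differential controllability function is then a quadratic form whose Gramian depends on the entire past input. To balance the state space itself, one needs this Gramian to depend on the present state only. Otherwise, one has to balance each trajectory separately. This paper determines which systems admit the first option, and whether the second yields an error bound.

#### Literature Review

In [5, Theorem 2.5], the differential controllability function is obtained from a differential Lyapunov equation, with the requirement that the input vector fields be Killing fields of its solution. Kawano, Besselink, and Scherpen [8] point out that this presupposes independence of the input. They develop a version along a state feedback, and close by asking for a better understanding of the property, stronger than local strong accessibility, that underlies positive definiteness. We know of no earlier description of the systems for which the equations of [5] are solvable. Killing conditions also appear in control contraction metrics [9], but there they accompany an inequality.

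Balancing along trajectories is developed in [10] and [6]. The known bounds of twice-the-tail type [4], [5], [7] instead use constant solutions of Lyapunov inequalities and an odd symmetry of the drift. For gradient information averaged over trajectories, [11] gives a mean-square bound on the approximation of the state-to-output map.

Linearizability by a change of coordinates has a classical characterization by Lie brackets [12], [13, Ch. 5], which does not involve energy functions. In geometric terms, input independence says that the map from past inputs to the present state is a Riemannian submersion of a flat space. Such maps need not be linear [14], so the dynamics must play a role. Our argument borrows Cheeger's deformation of a metric along Killing fields [15] and the structure theory of Cheeger and Gromoll [16].

#### Contribution

Throughout, the system is smooth, time-invariant, and control-affine, and its linearization at an equilibrium is Hurwitz and controllable. The main result is a rigidity theorem. Its hypothesis is local, but its proof is global: we show that every local solution of the equations of [5] extends to a complete Riemannian manifold of nonnegative curvature, and that this manifold is flat. Specifically:

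- The differential Lyapunov equation with Killing conditions has a positive definite solution on a domain containing the equilibrium if and only if a local diffeomorphism of that domain linearizes the state equation.
- The differential controllability function is independent of the input if and only if the same holds on the reachable set. This remains true when inputs and states are confined to arbitrarily small neighborhoods of zero.
- For smooth multi-input systems, the singular values computed along trajectories give no dimension-independent error bound, whatever reduction method is used.

#### Organization

Section II fixes the setting. Section III presents the rigidity theorem and its consequences, and Section IV treats singular values along trajectories. Examples and concluding comments follow in Sections V and VI. All proofs are collected in the Appendix.

#### Notation

Smooth means $C^\infty$, and a domain is an open connected set. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{L_2(I)}$ for the signal norm on an interval $I$. The Lie bracket is $[Z,Y]=\frac{\partial Y}{\partial x}Z-\frac{\partial Z}{\partial x}Y$, and $\mathrm{ad}_ZY=[Z,Y]$. For a controllability-type (contravariant) matrix $P(x)$ and an observability-type (covariant) matrix $Q(x)$, the Lie derivatives are

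$$
\mathcal L_ZP=\sum_j\frac{\partial P}{\partial x_j}Z_j-\frac{\partial Z}{\partial x}P-P\frac{\partial^\top Z}{\partial x},\qquad
\mathcal L_ZQ=\sum_j\frac{\partial Q}{\partial x_j}Z_j+Q\frac{\partial Z}{\partial x}+\frac{\partial^\top Z}{\partial x}Q .
$$

## II. Preliminaries

We study the system

$$
\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{1}
$$

with $x\in\mathbb R^n$ and piecewise continuous $u(t)\in\mathbb R^m$. The columns of $g$ are $g_1,\dots,g_m$. The following is a standing assumption.

**Assumption II.1.** The functions $f,g,h$ are smooth, $f(0)=0$, and $h(0)=0$. The matrix $A:=\frac{\partial f}{\partial x}(0)$ is Hurwitz, and $(A,B)$ is controllable, where $B:=g(0)$.

Let $P_0\succ0$ solve $AP_0+P_0A^\top=-BB^\top$. Along a trajectory of (1), the variational system is

$$
\dot{\delta x}=A_u(t)\delta x+g(x)\delta u,\qquad \delta y=\frac{\partial h}{\partial x}\delta x,\qquad
A_u:=\frac{\partial f}{\partial x}+\sum_i u_i\frac{\partial g_i}{\partial x}. \tag{2}
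$$

Its transition matrix is denoted by $\Psi(t,\tau)$. An *adjoint solution* is a solution of $\dot\alpha=-A_u^\top\alpha$. For adjoint solutions $\alpha,\beta$, and with $u$ frozen in the Lie derivatives, we have

$$
\frac{d}{dt}\alpha^\top Y(x)=\alpha^\top[f+gu,Y],\qquad
\frac{d}{dt}\alpha^\top P(x)\beta=\alpha^\top(\mathcal L_{f+gu}P)\beta . \tag{3}
$$

A *history* is a trajectory $(x,u)$ on $(-\infty,0]$ that equals $(0,0)$ for all sufficiently negative times. For a history ending at $x_0$, the *differential controllability function* $E_{d\mathcal C}(x_0,u,\delta x_0)$ is the infimum of $\frac12\|\delta u\|^2_{L_2(-\infty,0]}$ over the variations steering (2) from $\delta x(-\infty)=0$ to $\delta x(0)=\delta x_0$ [5], [8]. By least squares,

$$
E_{d\mathcal C}(x_0,u,\delta x_0)=\tfrac12\delta x_0^\top P_u^{-1}\delta x_0,\qquad
P_u:=\int_{-\infty}^0\Psi(0,t)\,gg^\top\,\Psi(0,t)^\top dt . \tag{4}
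$$

Here $P_u\succ0$, because the initial period of rest contributes a matrix congruent to $P_0$.

When the input is continued to $t\ge0$, the output energy $\|\delta y\|^2_{L_2[0,\infty)}$ for $\delta u=0$ equals $\delta x_0^\top Q_u\delta x_0$, where

$$
Q_u:=\int_0^\infty\Psi(t,0)^\top\frac{\partial^\top h}{\partial x}\frac{\partial h}{\partial x}\Psi(t,0)\,dt \tag{5}
$$

whenever the integral exists. For zero future input, half of this energy is the *differential observability function* of [5], [8].

Finally, the equations of [5, Theorem 2.5] for a state-dependent controllability Gramian of (1) are

$$
\mathcal L_fP=gg^\top,\qquad \mathcal L_{g_i}P=0,\quad i=1,\dots,m. \tag{6}
$$

The first is the differential Lyapunov equation, and the others are the Killing conditions.

## III. Input-Independent Differential Energy Functions

This section characterizes the solvability of (6) and the input independence of (4). We then add the corresponding requirement on observability.

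### A. Differential Controllability Functions

Our main result describes all smooth positive definite solutions of (6) around the equilibrium.

**Theorem III.1.** Let Assumption II.1 hold, and let $W\subset\mathbb R^n$ be a domain containing the origin. The following are equivalent:

1. Equations (6) have a smooth, symmetric, positive definite solution $P$ on $W$.
2. There is a smooth local diffeomorphism $T:W\to\mathbb R^n$, with $T(0)=0$ and $\frac{\partial T}{\partial x}(0)=I$, such that
$$
\frac{\partial T}{\partial x}f=AT,\qquad \frac{\partial T}{\partial x}g=B. \tag{7}
$$
That is, $z=T(x)$ satisfies $\dot z=Az+Bu$.

In this case, $T$ and $P$ are unique, and

$$
P=\Big(\frac{\partial T}{\partial x}\Big)^{-1}P_0\Big(\frac{\partial T}{\partial x}\Big)^{-\top}. \tag{8}
$$

Moreover, $T$ is injective on the set of points whose trajectories under $u=0$ stay in $W$ and converge to the origin.

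*Proof:* See Appendix A.1.

No feedback is involved in (7). The next theorem expresses the result in terms of the energy function, with no regularity assumed of its dependence on $x_0$.

**Theorem III.2.** Let Assumption II.1 hold, and let $W\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be open neighborhoods of zero. Consider the histories with values in $W\times U$, and let $\mathcal R$ be the set of their endpoints. Then $\mathcal R$ is a domain, and the following are equivalent:

1. For each $x_0\in\mathcal R$, the function $E_{d\mathcal C}(x_0,u,\cdot)$ is the same for all such histories ending at $x_0$.
2. Item 2) of Theorem III.1 holds on $\mathcal R$.

*Proof:* See Appendix A.2.

**Remark III.3.** Under Assumption II.1, the classical linearization theorem [12], [13, Ch. 5] states that (7) is solvable near the origin if and only if

$$
[\mathrm{ad}_f^kg_i,\mathrm{ad}_f^lg_j]=0\quad\text{for all }k,l\ge0\text{ and all }i,j \tag{9}
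$$

near the origin. Thus (9) is necessary and sufficient for local input independence. In the input-independent case, this identifies the stronger property sought in [8]: the fields $\mathrm{ad}_f^kg_i$ must span the tangent space and also commute. ◁

### B. Differential Observability Functions

Theorem III.1 leaves the output map free. The observability counterpart of (6), which expresses that (5) does not depend on the future input, is

$$
\mathcal L_fQ=-\frac{\partial^\top h}{\partial x}\frac{\partial h}{\partial x},\qquad \mathcal L_{g_i}Q=0,\quad i=1,\dots,m. \tag{10}
$$

If both sets of equations hold globally, differential balancing reduces to balancing of the linearization.

**Corollary III.4.** Let Assumption II.1 hold, put $C:=\frac{\partial h}{\partial x}(0)$, and suppose that

1. the system (1) is forward complete, and the origin is globally asymptotically stable for $u=0$;
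2. (6) and (10) have smooth symmetric solutions $P\succ0$ and $Q$ on $\mathbb R^n$.

Then $T$ is a diffeomorphism of $\mathbb R^n$. In the coordinates $z=T(x)$, the matrices $P$ and $Q$ are the constant Gramians of $(A,B,C)$. If $C$ has full row rank, then also $y=Cz$.

*Proof:* See Appendix A.3.

## IV. Singular Values along Trajectories

By Section III, the exact controllability Gramian of a system that is not linearizable must depend on the input. We therefore turn to the *differential singular values*

$$
\sigma_k(u):=\sqrt{\lambda_k(P_uQ_u)},\qquad \sigma_1(u)\ge\dots\ge\sigma_n(u),
$$

where $u$ is an input on $\mathbb R$ whose past defines a history. They are the singular values of the Hankel operator of (2), which maps past $\delta u$ to future $\delta y$. By analogy with [2], one might hope for a model of order $r$ with

$$
\|y-\hat y\|_{L_2}\le 2\sum_{k>r}\sup_{u'}\sigma_k(u')\,\|u\|_{L_2}. \tag{11}
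$$

We show that this fails regardless of how the model is constructed. By a *model of order $r$* we mean any forward complete system $\dot{\hat x}=\hat f(\hat x,u)$, $\hat y=\hat h(\hat x,u)$ on $\mathbb R^r$, with $\hat f$ locally Lipschitz, $\hat h$ continuous, and a fixed initial state. It is compared with (1) started at $x(0)=0$.

**Theorem IV.1.** For each $d\ge2$, there is a system (1) with $2d$ states, $d$ inputs, and one output that satisfies Assumption II.1 and has the following properties:

1. The functions $f$ and $h$ are odd, $g$ is constant, $\frac{\partial f}{\partial x}+\frac{\partial^\top f}{\partial x}\preceq-I$, and the incremental $L_2$-gain from rest is at most one.
2. For every input $u$ and $k=0,\dots,2d-1$, we have $\sigma_{k+1}(u)\le e^{-k/30}$.
3. For every model of order $r<d$, there is a nonzero input on $[0,6]$ with $|u(t)|\le4$ such that
$$
\|y-\hat y\|_{L_2[0,6]}\ge10^{-4}\|u\|_{L_2[0,6]} .
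$$

*Proof:* See Appendix B.

For $r=d-1$, the sum in (11) is at most $31e^{-r/30}$. It tends to zero as $d\to\infty$, while the error gain does not. Hence (11) remains false if twice the sum is replaced by any fixed function of the sum that tends to zero with it.

**Remark IV.2.** In this example, each future input reveals only a few directions of the state, but every direction is revealed by some future input. A model has to store the state before it knows which input will come. There is no conflict with [4], [5], [7], where one pair of matrices must serve all trajectories at once. ◁

## V. Examples

*A mechanical system.* Consider $\ddot q=-a(q,\dot q)+u$ with scalar $q$, under Assumption II.1, and suppose that (6) has a smooth positive definite solution on a domain containing the origin. By Theorem III.1 and controllability, some linear function $\zeta$ of $T$ satisfies $L_g\zeta=0$ and $L_gL_f\zeta=1$. Near the origin, these identities force $\zeta=q$. Then $L_f\zeta=\dot q$ and $L_f^2\zeta=-a$ are linear in $T$ as well, so $a$ is linear there. Thus any nonlinearity of the spring or damper near the equilibrium makes (6) unsolvable.

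*The system of [8, Section V].* Here

$$
f=\begin{bmatrix}-x_1/2-x_1^2-x_1^3/3-x_1x_2-x_2\\-x_2/2\end{bmatrix},\qquad g=\begin{bmatrix}1+x_1\\1\end{bmatrix}.
$$

We find $\mathrm{ad}_fg=(\tfrac32+3x_1+2x_1^2+\tfrac23x_1^3,\ \tfrac12)^\top$ and $[g,\mathrm{ad}_fg](0)=(\tfrac32,0)^\top$. Since (9) fails, $E_{d\mathcal C}$ depends on the input in every neighborhood of the origin. Yet [8] obtains the Gramian $I_2$ along a suitable feedback. The feedback formulation therefore covers systems that (6) cannot.

*Role of the hypotheses.* The equality in (6) is essential. The system $\dot x=-x-x^3+u$ violates (9), although $P=1/2$ satisfies $\mathcal L_gP=0$ and $\mathcal L_fP\ge g^2$.

The equilibrium is essential too. On $(0,\infty)\times SO(3)$, with first coordinate $\tau$, let $f=\partial/\partial\tau$, and let $g_1,g_2,g_3$ be left-invariant fields that are orthonormal for a bi-invariant metric. Then $P=ff^\top+\tau\sum_ig_ig_i^\top$ is positive definite and solves (6), but $[g_1,g_2]\ne0$.

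## VI. Conclusion

For smooth, time-invariant, control-affine systems with a Hurwitz and controllable linearization, the differential controllability function is independent of the input exactly when the state equation is linear in suitable local coordinates. For all other such systems, one must keep the dependence on the input or relax the equations. Keeping it does not by itself give an error bound, even when the singular values are known along every trajectory. We have not treated time-varying systems or uncontrollable linearizations, and the counterexample in Theorem IV.1 uses many inputs and a non-analytic output map.

## Appendix

### A. Proofs for Section III

#### A.1. Proof of Theorem III.1

*(Item 2) ⟹ item 1), and the additional claims.)* The constant matrix $P_0$ solves (6) for the linear system. Lie derivatives commute with pullback by a local diffeomorphism, so (8) solves (6) on $W$.

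From (7), $\frac{\partial T}{\partial x}\mathrm{ad}_f^kg=(-A)^kB$. By controllability this determines $\partial T/\partial x$, and hence $T$. Uniqueness of $P$ follows from Step 6 below, which shows that every solution has the form (8).

If $T(x)=T(x')$, the trajectories from $x$ and $x'$ under $u=0$ have the same image under $T$ while they stay in $W$. If both converge to the origin, they enter a neighborhood on which $T$ is injective. They then coincide, so $x=x'$.

*(Item 1) ⟹ item 2).)* Besides the Hopf–Rinow theorem, we use four published results.

- **(F1)** [17], [18] An orbit of a family of analytic vector fields is a connected, injectively immersed analytic submanifold. Its tangent spaces are spanned by the iterated brackets, and a smooth map with values in it is smooth as a map into it. For smooth fields, an orbit is open if the brackets span the whole tangent space at one of its points.
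- **(F2)** [19] The invariant polynomials of a finite-dimensional representation of $O(n)$ form a finitely generated algebra.
- **(F3)** [20] A Riemannian submersion does not decrease the sectional curvature of horizontal planes.
- **(F4)** [16, Section 6] A complete connected manifold of nonnegative sectional curvature is isometric to a product $N\times\mathbb R^{n'}$, where $\mathrm{Isom}(N)$ is compact and the isometry group of the product is $\mathrm{Isom}(N)\times\mathrm{Isom}(\mathbb R^{n'})$.

In this proof, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to the Riemannian metric $R:=P^{-1}$, with Levi-Civita connection $\nabla$ and curvature tensor $\mathrm{Rm}$. Equations (6) are equivalent to

$$
\mathcal L_{g_i}R=0,\qquad (\mathcal L_fR)(v,v)=-\sum_i\langle g_i,v\rangle^2 . \tag{12}
$$

Recall that $(\mathcal L_ZR)(v,v)=2\langle\nabla_vZ,v\rangle$. A *bracket* means a linear combination of iterated Lie brackets of $f,g_1,\dots,g_m$, including these fields themselves.

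**Step 1: Extension of the local solution.** Following Cartan's idea of describing a structure by its invariants, we embed the system in a polynomial one.

Write $S*S'$ for any constant-coefficient combination of metric contractions of $S\otimes S'$. Let $Z$ be a vector field and $S=\mathcal L_ZR$. By the first variation formulas for the connection and the curvature [21, Theorem 1.174], $\nabla^2Z$ is a combination of terms $\mathrm{Rm}*Z$ and $\nabla S$. Similarly, $\nabla_Z\mathrm{Rm}$ is a combination of terms $\mathrm{Rm}*\nabla Z$, $\mathrm{Rm}*S$, and $\nabla^2S$. With (12), and suppressing the index of $g_i$, this gives

$$
\begin{aligned}
\nabla^2g&=\mathrm{Rm}*g, &\nabla_g\mathrm{Rm}&=\mathrm{Rm}*\nabla g,\\
\nabla^2f&=\mathrm{Rm}*f+g*\nabla g,\quad &\nabla_f\mathrm{Rm}&=\mathrm{Rm}*\nabla f+\mathrm{Rm}*g*g+\nabla g*\nabla g .
\end{aligned} \tag{13}
$$

Let $\Xi:=(f,g,\nabla f,\nabla g,\mathrm{Rm})$. Along an integral curve of $f$ or $g_i$, the components of $\Xi$ in a parallel orthonormal frame therefore solve an $O(n)$-equivariant polynomial differential equation.

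Let $\iota=(\iota_1,\dots,\iota_\nu)$ generate the $O(n)$-invariant polynomials in these components, as in (F2). Evaluating them on $\Xi(x)$ gives a smooth map $\iota:W\to\mathbb R^\nu$. The derivative of $\iota_k$ along $f$ or $g_i$ is again an invariant polynomial in $\Xi$, hence a polynomial in $\iota$. Thus $\iota$ relates $f,g_i$ to polynomial vector fields on $\mathbb R^\nu$, which we denote by the same letters.

By induction with $[Z,Y]=\nabla_ZY-\nabla_YZ$ for $Z\in\{f,g_i\}$, every bracket is an equivariant polynomial in $\Xi$. Hence, for brackets $Y,Y'$, there is a polynomial $I_{Y,Y'}$ on $\mathbb R^\nu$ with

$$
\langle Y,Y'\rangle=I_{Y,Y'}\circ\iota .
$$

Choose $X_1,\dots,X_n$ among the fields $\mathrm{ad}_f^kg_i$ so that they are independent at the origin. Since $f(0)=0$ and $A$ is invertible, the functions $\langle f,X_j\rangle$ have independent differentials there. So $\iota$ embeds a connected neighborhood $W_0$ of the origin, on which we may assume that the $X_j$ form a frame.

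Let $\widehat M\subset\mathbb R^\nu$ be the orbit of the polynomial fields through $\iota(0)$. By (F1), it is a connected analytic manifold of dimension $n$, and $\iota$ identifies $W_0$ with an open subset of it. We continue to write $0$ for $\iota(0)$.

For any brackets $Y_0,\dots,Y_n,Y'$, the identities $I_{Y_0,Y'}=I_{Y',Y_0}$ and

$$
\sum_{j=0}^n(-1)^jI_{Y_j,Y'}\;Y_0\wedge\dots\wedge Y_{j-1}\wedge Y_{j+1}\wedge\dots\wedge Y_n=0
$$

hold on $W_0$, and so on $\widehat M$ by analyticity. The brackets span every tangent space of $\widehat M$. By Cramer's rule, $R(Y,Y'):=I_{Y,Y'}$ therefore defines an analytic symmetric tensor on $\widehat M$. It extends the metric of $W_0$ and satisfies (12), again by analyticity.

Let $M\subset\widehat M$ be the set reachable from $0$. It is connected and forward invariant. It is open, since it contains a neighborhood of $0$ by controllability of $(A,B)$, and flows are open maps.

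Along a trajectory from $0$, express $R$ and $g$ as matrices $\tilde R$ and $\tilde g$ in a frame transported by the flow. Then (12) gives $\dot{\tilde R}=-\tilde R\tilde g\tilde g^\top\tilde R$, whose solution is

$$
\tilde R(t)=\Big(\tilde R(0)^{-1}+\int_0^t\tilde g\tilde g^\top d\tau\Big)^{-1}\succ0 .
$$

So $R$ is a Riemannian metric on $M$, and $P$ and $\Xi$ are defined on $M$. The analytic map $\iota(\Xi):M\to\mathbb R^\nu$ agrees with the inclusion near $0$, and hence everywhere. We obtain a continuation criterion:

> **(C)** Let $u$ be continuous on $\mathbb R$. If a trajectory in $M$ is defined for $t<t^*<\infty$ and $|\Xi|$ remains bounded as $t\uparrow t^*$, then it continues in $M$ beyond $t^*$.

Indeed, the trajectory is then a bounded solution of a polynomial control system, so it continues in $\mathbb R^\nu$. The fields are tangent to every orbit, so by uniqueness of solutions the orbit containing the solution is locally constant in time. The continuation thus lies in $\widehat M$, and by forward invariance in $M$.

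**Step 2: $M$ is complete.** For a bracket $Y$, let $H_Y(x,p):=p^\top Y(x)$ on $T^*M$. Put $F:=H_f$ and $G:=(H_{g_1},\dots,H_{g_m})^\top$. Let $\Phi_s$ be the local geodesic flow, that is, the Hamiltonian flow of $\frac12p^\top Pp$, and let $D$ denote differentiation along it. By (12),

$$
DG=0,\qquad DF=-\tfrac12G^\top G,\qquad D^2F=0 .
$$

The operator $D$ is a derivation of the Poisson bracket, and $H_Y$ is a combination of iterated Poisson brackets of $F$ and the $G_i$. Hence a power of $D$ annihilates $H_Y$. Wherever $\Phi_s$ is defined,

$$
H_Y\circ\Phi_s=H_Y^s:=\sum_k\frac{s^k}{k!}D^kH_Y . \tag{14}
$$

The sum is finite, so $H_Y^s$ is defined on all of $T^*M$.

Fix $p\in T_0^*M$, and define

$$
\lambda(t):=(0,e^{-A^\top t}p),\qquad \xi(t):=G(\lambda(t)).
$$

The curve $\lambda$ is an integral curve of the Hamiltonian $F$ and tends to the zero covector as $t\to-\infty$. For sufficiently negative $t$, the point $\lambda_s(t):=\Phi_s(\lambda(t))$ is therefore defined for all $s\in[0,1]$. Let $(-\infty,t^*)$ be the largest open half-line on which this holds, and suppose that $t^*<\infty$.

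Fix $s\in[0,1]$. By (14),

$$
(F+s\xi(t)^\top G)\circ\Phi_s=F-\tfrac s2G^\top G+s\xi(t)^\top G. \tag{15}
$$

At $\lambda(t)$, the right-hand side has the same differential as $F$, so $\lambda$ is one of its integral curves. Since $\Phi_s$ is symplectic, $\lambda_s$ is an integral curve of $F+s\xi^\top G$. Its projection $x_s(t)$, $t<t^*$, is thus a trajectory with input $s\xi$. We verify (C) for it.

Let $\alpha$ be an adjoint solution along $x_s$. For every $\varepsilon$, the curve $\lambda_s+\varepsilon\alpha$ is also an integral curve of $F+s\xi^\top G$. Consequently,

$$
e(t):=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Phi_{-s}\big(\lambda_s(t)+\varepsilon\alpha(t)\big)
$$

solves the linearization along $\lambda$ of the Hamiltonian system given by the right-hand side of (15). The curve $\lambda$ stays over the origin, so this linear equation has coefficients that are analytic on all of $\mathbb R$. Hence $e$ extends analytically to $\mathbb R$. By (14), so does

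$$
\alpha(t)^\top Y(x_s(t))=dH_Y^s(\lambda(t))\,e(t) \tag{16}
$$

for every bracket $Y$.

Take a basis $\alpha_1,\dots,\alpha_n$ of adjoint solutions. Let $\tilde Y(t)$ be the vector with entries $\alpha_j^\top Y$, extended by (16), and let $\tilde P(t)$ be the matrix with entries $\alpha_j^\top P\alpha_k$. As $t\to-\infty$, we have $x_s\to0$ and $\xi\to0$, so $\alpha_j\to0$ because $A$ is Hurwitz. Then (3) and (6) give

$$
\tilde P(t)=\int_{-\infty}^t\sum_i\tilde g_i\tilde g_i^\top d\tau,\qquad
\frac{d}{dt}\tilde Y=\widetilde{[f,Y]}+s\sum_i\xi_i\widetilde{[g_i,Y]} . \tag{17}
$$

The first identity shows that $\tilde P$ has a positive definite limit at $t^*$. It also shows that no nonzero vector is orthogonal to all $\tilde g_i(t)$ for all $t$. By analyticity, the values and derivatives of the $\tilde g_i$ at $t^*$ span $\mathbb R^n$. By the second identity, there are then brackets $Y_1,\dots,Y_n$ for which the $\tilde Y_j(t^*)$ are independent.

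Along $x_s$, each product $\langle Y,Y'\rangle=\tilde Y^\top\tilde P^{-1}\tilde Y'$ therefore has a finite limit at $t^*$, and $\Delta:=\det(\langle Y_j,Y_k\rangle)$ has a nonzero limit.

Let $\mathcal I$ be the algebra of functions generated by the inner products of brackets. By (12), it is preserved by differentiation along $f$ and the $g_i$, and hence along every bracket. Koszul's formula gives $\langle\nabla_YY',Y''\rangle\in\mathcal I$ for all brackets. Where $\Delta\neq0$, the components of $\Xi$ in the frame $Y_1,\dots,Y_n$ thus belong to $\mathcal I[\Delta^{-1}]$, and so does $|\Xi|^2$. It follows that $|\Xi|$ is bounded along $x_s$ as $t\uparrow t^*$.

By (C), each $x_s$ continues beyond $t^*$. So does $\lambda_s$, whose fiber component solves a linear equation. Fix $t_0<t^*$. By smooth dependence on data, $\lambda_s(t)$ is smooth on $[0,1]\times[t_0,t^*]$. As a function of $s$, it satisfies the geodesic equation for $t<t^*$, and by continuity also for $t=t^*$. Thus $\Phi_s(\lambda(t^*))$ is defined for $s\in[0,1]$. The domain of a flow is open, so this contradicts the choice of $t^*$.

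Therefore $t^*=\infty$. Taking $t=0$ and varying $p$, we see that the exponential map is defined on all of $T_0M$. By Hopf–Rinow, $M$ is complete.

**Step 3: $M$ has nonnegative curvature.** For covectors $\alpha,\beta$ at a point, put

$$
\kappa_P(\alpha,\beta):=\mathrm{Rm}(P\alpha,P\beta,P\beta,P\alpha),
$$

the unnormalized sectional curvature of $P^{-1}$. It depends smoothly on the 2-jet of $P$. Let $\kappa'_P[S]$ be its derivative with respect to $P$ in the direction $S$, which is linear in $S$.

We use the deformation of [15]. Let $Z$ be a Killing field and $\tau>0$. Equip $M\times\mathbb R$ with the metric $R+d\theta^2/\tau$, and map $(x,\theta)$ to the image of $x$ under the time-$\theta$ flow of $Z$. This map pushes the inverse metric forward to $P_\tau:=P+\tau ZZ^\top$. It is therefore a Riemannian submersion onto $(M,P_\tau^{-1})$.

The horizontal lift of $P_\tau\alpha$ at $(x,0)$ is $(P\alpha,\tau\alpha^\top Z)$. Hence (F3) gives $\kappa_{P_\tau}\ge\kappa_P$, and so $\kappa_P'[ZZ^\top]\ge0$.

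Curvature commutes with pullback by diffeomorphisms. For adjoint solutions along any trajectory, we thus have

$$
\frac d{dt}\kappa_P(\alpha,\beta)=\kappa_P'[\mathcal L_{f+gu}P](\alpha,\beta)=\sum_i\kappa'_P[g_ig_i^\top](\alpha,\beta)\ge0 .
$$

Every point of $M$ is the endpoint of a history, along which $\alpha,\beta\to0$ as $t\to-\infty$. Therefore $\kappa_P\ge0$ on $M$.

**Step 4: The inputs act only on the Euclidean factor.** By (F4), $M=N\times\mathbb R^{n'}$, with points $(a,b)$. Killing fields of a complete manifold are complete, so they split accordingly:

$$
g_i=(g_i^N(a),g_i^E(b)).
$$

Fix $b$, and let $f^N$ be the $N$-component of $f(\cdot,b)$. By (12), $2\langle\nabla_vf^N,v\rangle=-\sum_i\langle g_i^N,v\rangle^2$ on $N$.

Average over the compact group $\mathrm{Isom}(N)$ with its Haar probability measure, and set $\bar f:=\int\psi_*f^N\,d\psi$. The tensor $\sum_i\int\psi_*g_i^N\otimes\psi_*g_i^N\,d\psi$ is positive semidefinite over the finite-dimensional space of Killing fields. It thus equals a finite sum $\sum_jZ_j\otimes Z_j$ with $Z_j$ Killing, and

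$$
2\langle\nabla_v\bar f,v\rangle=-\sum_j\langle Z_j,v\rangle^2,\qquad [\bar f,Z_j]=0. \tag{18}
$$

The second identity holds because $\bar f$ is invariant under all isometries.

The field $\bar f$ is complete. To see this, fix an orbit $O$ of $\mathrm{Isom}(N)$, which is a compact submanifold. A shortest unit-speed geodesic $\gamma$ from $O$ to a point $a$ starts orthogonally to $O$, and hence to every $Z_j$. The products $\langle Z_j,\gamma'\rangle$ are constant along geodesics, so they vanish throughout. By (18), $\langle\bar f,\gamma'\rangle$ is constant, with absolute value at most $\max_O|\bar f|$.

By the first variation of length, the upper right derivative of $\mathrm{dist}(\cdot,O)$ along $\pm\bar f$ is then at most $\max_O|\bar f|$. Since $N$ is complete, no integral curve escapes in finite time.

Now (18) gives

$$
L_{\bar f}|Z_j|^2=-\sum_k\langle Z_k,Z_j\rangle^2\le-|Z_j|^4 .
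$$

If $Z_j(a)\ne0$, then $|Z_j|^2$ blows up in finite backward time along the integral curve through $a$, contradicting completeness. So all $Z_j$ vanish, and therefore all $g_i^N$ vanish.

**Step 5: $M$ is flat and the $g_i$ are parallel.** Write $g_i^E(b)=c_i+\Omega_ib$ with $\Omega_i$ skew-symmetric. Fix $a$, let $f^E$ be the Euclidean component of $f(a,\cdot)$, and put $S_{jl}:=\partial_jf_l^E+\partial_lf_j^E$. By (12), $S_{jl}=-\sum_i(g_i^E)_j(g_i^E)_l$. Equality of mixed partial derivatives gives

$$
0=\partial_l^2S_{jj}+\partial_j^2S_{ll}-2\partial_j\partial_lS_{jl}=-6\sum_i(\Omega_i)_{jl}^2 .
$$

Hence $g_i=(0,c_i)$.

By (12), the field $f+(0,\frac12\sum_ic_ic_i^\top b)$ is now Killing, so it splits. The $N$-component of $f$ therefore depends on $a$ only. It vanishes at the equilibrium, and the inputs do not act on $N$. Since every point of $M$ is reachable from the equilibrium, $N$ is a point. Thus $\mathrm{Rm}=0$ and $\nabla g=0$ on $M$, and in particular at the origin of $W$.

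**Step 6: Construction of $T$ on $W$.** Let $W_1$ be the orbit of the origin under $f,g_1,\dots,g_m$ within $W$. It is open and connected. By (13), the subspace $\{\nabla g=0,\ \mathrm{Rm}=0\}$ is invariant under the polynomial equations for $\Xi$. So these tensors vanish on $W_1$, and (13) gives $\nabla^2f=0$ there.

Consequently, the fields $\mathrm{ad}_f^kg_i=(-\nabla f)^kg_i$ are parallel on $W_1$, and the Gram matrix of $X_1,\dots,X_n$ is constant. By continuity, the $X_j$ are independent at every point of the closure of $W_1$ in $W$. Such a point has an open orbit, which must meet $W_1$. Thus $W_1$ is also closed in $W$, and $W_1=W$.

The $X_j$ now form a parallel frame on $W$. Hence parallel transport $\Theta(x):T_xW\to T_0W=\mathbb R^n$ is independent of the path. Since $g$ and $\nabla f$ are parallel and $\nabla f(0)=A$, we have $\Theta g=B$ and $\Theta\,\nabla f=A\Theta$. Define $T:=A^{-1}\Theta f$. Then

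$$
\frac{\partial T}{\partial x}=A^{-1}\Theta\,\nabla f=\Theta ,
$$

which proves item 2). Since $\Theta(x)$ is an isometry and $P(0)=P_0$, we also obtain (8). ∎

#### A.2. Proof of Theorem III.2

Take a history ending at $x_0$. By controllability, there are continuous inputs $v_1,\dots,v_n$, supported in a bounded part of its period of rest, that steer the linearization to independent states. For small $c\in\mathbb R^n$, the input $u_c:=u+\sum_jc_jv_j$ defines a history in $W\times U$. Its endpoint is a local diffeomorphism as a function of $c$, and $P_{u_c}$ is smooth in $c$. In particular, $\mathcal R$ is open. It is connected because every history stays in $\mathcal R$.

*(Item 1) ⟹ item 2).)* By (4), $P(x_0):=P_u$ is well defined and positive definite on $\mathcal R$. It is smooth by the preceding paragraph.

Prolong a history by a constant input $v\in U$ for a short time. By the integral in (4), adjoint solutions satisfy $\frac d{dt}\alpha^\top P(x)\beta=\alpha^\top gg^\top\beta$. Then (3) gives

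$$
\mathcal L_fP+\sum_iv_i\mathcal L_{g_i}P=gg^\top\quad\text{for all }v\in U .
$$

Since $U$ is open, (6) holds on $\mathcal R$, and Theorem III.1 applies.

*(Item 2) ⟹ item 1).)* Let $P$ be given by (8). Integrate the second identity in (3) along a history, using (6) and $\alpha(t)=\Psi(0,t)^\top\alpha(0)\to0$ as $t\to-\infty$. This gives $P(x_0)=P_u$. ∎

#### A.3. Proof of Corollary III.4

The map $T$ is injective by global asymptotic stability. It is surjective by forward completeness and controllability of $(A,B)$. We may therefore assume that $f(z)=Az$ and $g=B$.

Let $\mathcal S$ be the subspace of vectors $v$ for which the directional derivative $\partial_vQ$ vanishes identically. By (10), it contains the range of $B$. Put $H:=\frac{\partial^\top h}{\partial z}\frac{\partial h}{\partial z}$. For $v\in\mathcal S$, the first equation in (10) gives

$$
H(z+sv)=H(z)-s\,\partial_{Av}Q(z),\qquad s\in\mathbb R .
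$$

The left-hand side is positive semidefinite for every $s$, so $\partial_{Av}Q=0$. Thus $\mathcal S$ is $A$-invariant, and $\mathcal S=\mathbb R^n$ by controllability. Hence $Q$ is constant, $H\equiv C^\top C$, and $A^\top Q+QA=-C^\top C$.

It follows that $h$ is constant along $\ker C$. If $C$ has full row rank, then $h(z)=\psi(Cz)$ for a smooth map $\psi$ whose Jacobian is orthogonal everywhere. Such a map is affine. Since $\psi(0)=0$ and its Jacobian at zero is $I$, it is the identity. ∎

### B. Proof for Section IV

#### Proof of Theorem IV.1

Let $V$ be a maximal set of unit vectors in $\mathbb R^d$ such that $|v^\top v'|\le1/2$ for distinct $v,v'\in V$. It is finite. By maximality, every unit vector $a$ satisfies $|v^\top a|>1/2$ for some $v\in V$.

Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $\chi=0$ on $[0,0.9]$, and $\chi'=1$ on $[0.92,\infty)$. Put $\phi(w):=w/\sqrt{1+|w|^2}$ and $\mu:=10^5e^d$. The system is

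$$
\dot w=\mu(u-w),\qquad \dot z=-z+\phi(w),\qquad y=\sum_{v\in V}\chi(v^\top z), \tag{19}
$$

with $w,z,u\in\mathbb R^d$. It satisfies Assumption II.1. Along every trajectory from rest, $|z|<1$ and $|\dot z|\le2$.

Define $S_v:=\{z:|z|\le1,\ |v^\top z|\ge0.9\}$. For $v\ne v'$ and $|z|\le1$,

$$
|v^\top z|+|v'^\top z|\le\max_\pm|v\pm v'|\le\sqrt3 .
$$

So distinct sets $S_v$ are at distance at least $1.8-\sqrt3>1/15$. Passing from one to another takes more than $1/30$ time units.

*(Item 1).)* The map $\phi$ is odd and 1-Lipschitz, which gives the claims on $f$. In the unit ball, at most one term of $h$ is active at each point, so $h$ is 1-Lipschitz there. Thus (19) is a cascade of maps with incremental gain at most one.

*(Item 2).)* Let $\delta u$ be supported in $(-\infty,0]$ and have unit norm. Then $|\delta w(0)|\le\sqrt{\mu/2}$ and $|\delta z(0)|\le1/\sqrt2$. For $t\ge0$,

$$
\delta z(t)=e^{-t}\delta z(0)+\eta(t),\qquad |\eta(t)|\le\frac{e^{-t}|\delta w(0)|}{\mu-1}.
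$$

Also, $|\delta y|\le|v^\top\delta z|$ when $z\in S_v$, and $\delta y=0$ outside these sets.

During $[0,k/30)$, the trajectory meets at most $k$ of the sets $S_v$. Requiring $v^\top\delta z(0)=0$ for those $v$ restricts $\delta u$ to a subspace of codimension at most $k$. On this subspace, the term $e^{-t}\delta z(0)$ does not contribute to $\delta y$ before time $k/30$. For $k<2d$, it follows that

$$
\|\delta y\|_{L_2[0,\infty)}\le\frac12e^{-k/30}+\frac{\sqrt\mu}{2(\mu-1)}\le e^{-k/30}.
$$

The min-max principle for singular values proves item 2).

*(Item 3).)* We use the antipodal argument familiar from nonlinear widths [22]. Apply a constant unit input $a$ on $[0,1)$. The model state $\hat x(1)$ is a continuous function of $a$ on the unit sphere of $\mathbb R^d$, with values in $\mathbb R^r$. Since $r<d$, the Borsuk–Ulam theorem gives an $a$ for which $a$ and $-a$ produce the same model state.

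Choose $v\in V$ with $|v^\top a|>1/2$. Let $u^\pm$ equal $\pm a$ on $[0,1)$ and $4v$ on $[1,6]$. Both inputs have norm $9$, and the corresponding model outputs coincide on $[1,6]$.

The difference $w-u$ decays at rate $\mu$ and has jumps of total size at most $6$, including the initial one. Hence $\int_0^6|w-u|\,dt\le6/\mu$. For $t\in[1,6]$, the state $z^\pm(t)$ is therefore within $6/\mu$ of the solution of $\dot z=-z+\phi(u^\pm)$, which is

$$
\pm\frac{1-e^{-1}}{\sqrt2}\,e^{1-t}a+\frac4{\sqrt{17}}\,(1-e^{1-t})\,v .
$$

On $[5,6]$, this gives $v^\top z^\pm>0.92$. Thus only the term of $v$ is active and $\chi'=1$, so

$$
|y^+-y^-|=|v^\top(z^+-z^-)|\ge\frac{1-e^{-1}}{\sqrt2}e^{-5}-\frac{12}\mu>0.002 .
$$

For at least one of the two inputs, the error on $[5,6]$ has norm greater than $0.001$, which exceeds $10^{-4}\cdot9$. ∎
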